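# ON THE INERTIAL KRASNOSEL'SKIĬ-MANN ITERATION FOR TYPICAL NON-EXPANSIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a constant coefficient $\alpha\in(0,1)$, the known upper bound $t^*(\alpha)$ on the inertial factors of the Krasnosel'skiĭ-Mann iteration is designed for the worst non-expansive operator. We ask whether a typical operator, in the sense of Baire category, tolerates more. In every real Hilbert space of dimension at least two, it does not. For a typical operator and all non-decreasing factors with limit $t<1$, the iteration converges from every starting point if and only if $t\le t^*(\alpha)$. Suppose in addition that $\alpha>1/2$ or that the space is infinite-dimensional. Then, for given factors with $t^*(\alpha)<t<1$ and any given starting point, the operators for which the residuals tend to zero form a nowhere dense set. The same holds for continuous adaptive rules whose values eventually lie in a compact subinterval of $(t^*(\alpha),1)$.

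**Keywords.** Baire category; Inertial factors; Krasnosel'skiĭ-Mann iteration; Non-expansive operator; Porosity.

## 1. INTRODUCTION

Let $T$ be a non-expansive operator on a real Hilbert space. Its Banach iterates need not converge, even when $T$ has a fixed point, and the Krasnosel'skiĭ-Mann (KM) iteration [1, 2] repairs this by averaging. Following Alvarez and Attouch [3], Maingé [4] studied the inertial version

$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha)y_k+\alpha Ty_k,\qquad k=0,1,\dots \tag{1.1}$$

He proved weak convergence when $\sup t_k<1$ and $\sum t_k\|x_k-x_{k-1}\|^2<\infty$. This can be enforced with a control factor $c>0$ by taking

$$t_k=\min\Big\{t,\ \frac{c}{(k+1)^2\|x_k-x_{k-1}\|^2}\Big\},\qquad t<1. \tag{1.2}$$

Conditions that do not involve the iterates were developed in [5, 6, 7] and by Dong and Luo [8], who recommend $\alpha$ close to $1$. For constant parameters, both [7] and [8] lead to the bound $t^*(\alpha)$ in (2.1) below.

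The evidence that such a bound is needed comes from special operators. Cortild and Peypouquet [9] tested the tightness of the parameter constraints on plane rotations. Poon and Liang [10] explained why inertia can fail on spiralling trajectories. Goujaud, Taylor, and Dieuleveut [11] constructed cycles for the related heavy-ball method.

Special operators can be misleading. Rotations also defeat the Banach iteration, yet that iteration converges for a typical non-expansive operator. This was shown by De Blasi and Myjak [12] and Reich and Zaslavski [13] on bounded domains; see [14] for unbounded ones. Thus the restriction $\alpha<1$ is typically unnecessary. Is the restriction $t\le t^*(\alpha)$ typically unnecessary too?

In this paper, we answer this question negatively in every dimension greater than one. Theorem 3.1 shows that $t^*(\alpha)$ is the exact bound for each individual operator with a fixed point, outside one $\sigma$-porous set. This holds for all $\alpha\in(0,1)$ and all non-decreasing factors with limit below $1$. Theorem 3.2 assumes $\alpha>1/2$ or infinite dimension. It shows that, when the factors eventually lie in a compact subinterval of $(t^*(\alpha),1)$, the residuals from a prescribed starting point fail to vanish on an open dense set of operators. We know of no earlier generic non-convergence result for (1.1).

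## 2. PRELIMINARIES

Throughout, $\mathscr H$ is a real Hilbert space with $\dim\mathscr H\ge2$ and closed unit ball $B$. We assume $\alpha\in(0,1)$ and $t_k\in[0,1]$, and write $\nu:=\alpha^{-1}-1$ and $v_k:=x_k-x_{k-1}$. A sequence satisfying (1.1) is a *run* of $T$, and the run *from* $x_0$ has $x_{-1}=x_0$. A run *stalls* if it has no weak limit and $\liminf\|x_k-Tx_k\|>0$.

Let $\mathscr N$ be the set of non-expansive operators on $\mathscr H$, with the complete metric

$$\rho(S,T):=\sup_{x\in\mathscr H}\frac{\|Sx-Tx\|}{1+\|x\|^2}.$$

Its balls are convex, and it induces uniform convergence on bounded sets. Strict contractions are dense, since $(1-\gamma)T\to T$ as $\gamma\downarrow0$.

A property is *typical* if it holds on a residual set, that is, outside a countable union of nowhere dense sets. A set $\mathscr E$ is *porous* if there are $\lambda,r_0>0$ such that every ball of radius $r\le r_0$ centred in $\mathscr E$ contains a ball of radius $\lambda r$ missing $\mathscr E$. A countable union of porous sets is *$\sigma$-porous*, and its complement is residual.

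Next we recall the known bounds. The unique root in $(0,1)$ of $t(1+t)=\nu(1-t)^2$ is

$$t^*=t^*(\alpha):=\frac{2(1-\alpha)}{2-\alpha+\sqrt{\alpha(8-7\alpha)}}. \tag{2.1}$$

For constant parameters, the condition of [7] reads $t<t^*$. The bound in [8, (3.7)] depends on a parameter $\sigma\in(0,1)$ and is the positive root of

$$t(1+t)=\nu\big[(1-t)^2-(\sigma-t)^2/\sigma\big].$$

Its largest value is therefore $t^*$, attained at $\sigma=t^*$.

We use the following standard facts.

**(F1)** If $g:[0,\infty)\to\mathbb R$ is $1$-Lipschitz and $g(0)=0$, then the *radial map* $x\mapsto g(\|x\|)x/\|x\|$ with *profile* $g$ is non-expansive. Indeed, the squared inequality is affine in the cosine of the angle between the two points, and it holds when that cosine is $\pm1$.

**(F2)** A map that is non-expansive on a closed ball and on the closure of its complement is non-expansive.

**(F3)** If $T\in\mathscr N$ and $T(rB)\subset r'B$ with $r'<r$, then $T$ has a fixed point in $r'B$ by the Browder-Göhde-Kirk theorem [15]. Moreover, $\|Tx\|\le\|x\|-(r-r')$ whenever $\|x\|\ge r$.

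**(F4)** Every non-expansive map from a subset of $\mathscr H$ into $\mathscr H$ extends to an element of $\mathscr N$ (the Kirszbraun-Valentine theorem [16]).

**Lemma 2.1.** *Let $\beta\in(0,1]$ and $b\in[0,1)$. There are $C>0$ and $q\in(0,1)$ with the following property. If $K$ is non-empty, closed and convex, $t_k\in[0,b]$, $y_k=x_k+t_kv_k$, and $x_{k+1}=(1-\beta)y_k+\beta P_Ky_k+\xi_k$, then $D_k:=\operatorname{dist}(x_k,K)+\|v_k\|$ satisfies*

$$D_k\le C\big(q^kD_0+\max_{j<k}\|\xi_j\|\big).$$

*Proof.* Write $d=\operatorname{dist}(\cdot,K)$ and $d_k=d(x_k)$. Suppose first that $\xi_k=0$. Then $x_{k+1}$ is a gradient step of length $\beta$ from $y_k$ for the convex function $d^2/2$, whose gradient is $1$-Lipschitz. The usual descent inequality [17, Lemma 2.3] gives

$$\beta d_{k+1}^2+\|x_{k+1}-p\|^2\le\beta d(p)^2+\|y_k-p\|^2,\qquad p\in\mathscr H.$$

Take $p=x_k-\tau(x_k-P_Kx_k)$ with $\tau\in(0,1)$, and put $\epsilon=(1-b^2)/3$. Expanding and using Young's inequality, we get

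$$\beta d_{k+1}^2+(1-\epsilon)\|v_{k+1}\|^2\le\big(\beta(1-\tau)^2+2\tau^2/\epsilon\big)d_k^2+(b^2+\epsilon)\|v_k\|^2 .$$

For small $\tau$, the quantity $E_k=(\beta d_k^2+(1-\epsilon)\|v_k\|^2)^{1/2}$ thus satisfies $E_{k+1}\le qE_k$ with $q<1$. Since $E_{k+1}$ is $2$-Lipschitz in $x_{k+1}$, in general $E_{k+1}\le qE_k+2\|\xi_k\|$. Iterating proves the claim. □

## 3. MAIN RESULTS

We first show that a typical operator contains small copies of prescribed operators. We then construct an operator whose copies make (1.1) stall.

For $p\in\mathscr H$ and $\delta>0$, put $T^{p,\delta}(y):=(T(p+\delta y)-p)/\delta$. The substitution $x=p+\delta y$ turns runs of $T$ into runs of $T^{p,\delta}$. We say that $T$ has an *$(S,M,\eta)$-copy at $(p,\delta)$* if

$$\sup_{\|y\|\le M}\|T^{p,\delta}y-Sy\|<\eta .$$

The operators with this property form an open convex subset of $\mathscr N$.

The next lemma flattens an operator near a point and inserts another one there. Local perturbations of this kind are familiar in porosity arguments; compare [18].

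**Lemma 3.1.** *Let $T_0,S\in\mathscr N$ have fixed points $z$ and $z_S$. Let $M>0$ and $M'=M+\|z_S\|$. There is a continuous curve $(T_\delta)_{\delta>0}$ in $\mathscr N$ such that $\rho(T_\delta,T_0)\le3M'\delta$ and $T_\delta^{p_\delta,\delta}=S$ on $MB$, where $p_\delta=z-\delta z_S$.*

*Proof.* Let $\pi$ and $\omega$ be the radial maps with profiles $(r-2M'\delta)_+$ and $\min\{r,(2M'\delta-r)_+\}$. Define

$$T_\delta(z+x):=T_0(z+\pi x)+\delta\big[S(z_S+\omega x/\delta)-z_S\big].$$

The first term equals $z$ for $\|x\|\le2M'\delta$, and the second vanishes for $\|x\|\ge2M'\delta$. Hence $T_\delta\in\mathscr N$ by (F1) and (F2). The formula is continuous in $\delta$, uniformly in $x$. The other claims follow from $\|\pi x-x\|\le2M'\delta$, $\|\omega x\|\le M'\delta$, and $\omega x=x$ for $\|x\|\le M'\delta$. □

Taking for $T_0$ a strict contraction and $S=0$, we see from (F3) that the operators with a fixed point contain an open dense set.

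**Lemma 3.2.** *Let $\mathscr S\subset\mathscr N$ be a separable family of operators with fixed points. There is a $\sigma$-porous set $\mathscr P$ such that every $T\notin\mathscr P$ with a fixed point has $(S,M,\eta)$-copies with arbitrarily small $\delta$, for all $S\in\mathscr S$ and $M,\eta>0$.*

*Proof.* For $S\in\mathscr S$ and $n\ge1$, let $\mathscr E(S,n)$ consist of the operators that have a fixed point in $nB$ but no $(S,n,1/n)$-copy with $\delta\le1/n$.

Apply Lemma 3.1 to $T_0\in\mathscr E(S,n)$ with $M=n$ and $\delta\le1/n$. The ball $p_\delta+\delta nB$ lies in $C_1B$, where $C_1=n+1+\|z_S\|$. So every $T$ with $\rho(T,T_\delta)<\delta/(n(1+C_1^2))$ lies outside $\mathscr E(S,n)$. Since $\rho(T_\delta,T_0)\le3M'\delta$, this set is porous. Let $\mathscr P$ be the union of the sets $\mathscr E(S,n)$ over all $n$ and all $S$ in a countable dense subset of $\mathscr S$. □

Now we define the model operators. Identify a plane in $\mathscr H$ with $\mathbb C$, and write $x=(w(x),u(x))\in\mathbb C\oplus\mathbb C^\perp$. Put $\mathbf e=(1,0)$, $w^*=i/2$, and $\beta=\min\{1,2\alpha\}$.

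If $\alpha\le1/2$, let $R_0:=(1-\beta)I+\beta P_B$. If $\alpha>1/2$, let $\kappa=\min\{2\alpha-1,1/6\}$, $L=4+1/\kappa$, and

$$R_0y:=\min\big\{\|y\|,\,1,\,\kappa(L-\|y\|)_+\big\}\frac{y}{\|y\|}+\kappa(\|y\|-L)_+\,\mathbf e . \tag{3.1}$$

In both cases $S_0:=\alpha^{-1}(R_0-(1-\alpha)I)$ is non-expansive. In the first case it equals $2P_B-I$. In the second it is radial with a $1$-Lipschitz profile on $LB$, and it has Lipschitz constant at most $(\kappa+1-\alpha)/\alpha\le1$ outside.

On $4B$ we always have $R_0=(1-\beta)I+\beta P_B$ and $S_0y=s(y)y$ for a scalar $s(y)$. Here $s=1$ on $B$, and

$$2-\|y\|\le s(y)\|y\|\le1\qquad\text{for }1\le\|y\|\le4. \tag{3.2}$$

For $0<\theta\le1/20$, define

$$Q_\theta(w,u):=\big(w^*+e^{i\theta}(w-w^*),\,(1-\theta)u\big),\qquad S_\theta:=Q_\theta\circ S_0,\qquad R_\theta:=(1-\alpha)I+\alpha S_\theta .$$

Then $S_\theta\in\mathscr N$ fixes $(w^*,0)$, and $\|S_\theta y-S_0y\|\le\theta(\|y\|+1)$. If $T\in\mathscr N$ is within $\theta^3$ of $S_\theta$ on $MB$, where $M\ge4$, then it has two further properties.

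**(P1)** $T(2B)\subset\frac32B$. Hence $\|x-Tx\|\ge1/2$ whenever $\|x\|\ge2$.

**(P2)** Fix $M$, $n$, and $\epsilon>0$, and let $\theta$ be small enough in terms of these. If a run of $S_0$ has all $\|y_k\|\le M-1$, then the run of $T$ with the same initial pair and factors stays within $\epsilon$ of it up to time $n$. Indeed, each step at most triples the largest previous discrepancy and adds at most $(M+2)\theta$.

Finally, let

$$Z:=\{x:\ \|x\|\le1.1,\ \ \|u(x)\|\le0.2,\ \ |w(x)-w^*|\ge0.1\}.$$

**Lemma 3.3.** *Let $t^*(\alpha)<a\le b<1$. There are $\epsilon_0,\theta_0\in(0,1/20]$ such that the following hold for $0<\theta\le\theta_0$.*

(a) *$|w(S_\theta x-x)|\ge\theta/100$ for all $x\in Z$.*

(b) *Let $(x_k)_{k\ge-1}$ be a finite or infinite sequence, and let $y_k=x_k+t_kv_k$ with $t_k\in[a,b]$. Suppose that $x_{-1}$ and $x_0$ lie within $\epsilon_0$ of one point of the segment $[-\mathbf e,\mathbf e]$, and that $\|x_{k+1}-R_\theta y_k\|\le\theta^3$ whenever $\|y_k\|\le4$. Then $x_k,y_k\in Z$ for all $k\ge0$.*

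The proof is given in the Appendix.

If $T$ is within $\theta^3$ of $S_\theta$ on $4B$, then every run of $T$ with initial pair and factors as in (b) stalls. Indeed, $|w(Tx-x)|\ge\theta/200$ on $Z$. At $x=x_k$ this bounds the residual from below. At $x=y_k$ it gives $|w(x_{k+1}-y_k)|\ge\alpha\theta/200$, so $w(x_k)$ does not converge.

For $\alpha>1/2$, the last term of (3.1) forces every run arriving from far away into this situation.

**Lemma 3.4.** *Let $\alpha>1/2$ and $t^*(\alpha)<a\le b<1$. There is $\Lambda\ge4$ such that, for each $j\ge1$, some $\theta\in(0,\theta_0]$ has the following property. If $T$ is within $\theta^3$ of $S_\theta$ on $(3j\Lambda+1)B$, then every run of $T$ with $t_k\in[a,b]$ and*

$$\Lambda\le\max\{\|x_0\|,\|x_{-1}\|\}\le j\Lambda$$

*stalls.*

*Proof.* Consider first the run $x_{k+1}=R_0y_k$ of $S_0$, and put $N_k=\max\{\|x_k\|,\|x_{k-1}\|\}$. Since $\|x_{k+1}\|\ge\kappa(\|y_k\|-L)$ and $a\|x_{k-1}\|\le2\|x_k\|+\|y_k\|$, we have

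$$aN_k\le(2+1/\kappa)N_{k+1}+L .$$

We can therefore choose $\Lambda\ge4$ so that $N_0\ge\Lambda$ implies $N_1,N_2,N_3\ge(L+2)/a$.

We claim that two consecutive points among $y_0,\dots,y_3$ have norm at least $L$. This is clear unless $\|y_k\|<L$ for some $k\in\{0,1\}$. In that case $\|x_{k+1}\|\le1$, so $\|x_k\|=N_{k+1}$ and $\|x_{k+2}\|=N_{k+2}$. Hence

$$\|y_{k+1}\|\ge aN_{k+1}-2\ge L,\qquad \|y_{k+2}\|\ge N_{k+2}-1\ge L,$$

which proves the claim. The map $R_0$ sends both $\{\|y\|\ge L\}$ and the line $\mathbb R\mathbf e$ into $\mathbb R\mathbf e$. Thus $x_k\in\mathbb R\mathbf e$ for all $k\ge3$.

Next, $\|y_k\|\le3N_k$ and $\kappa\le1/6$ give $\|x_{k+1}\|\le\max\{1,N_k/2\}$. So $\|y_k\|\le3j\Lambda$ for all $k$, and $N_k\le1$ after a number of steps depending only on $j\Lambda$. From then on, $x_{k+1}=P_By_k$ and $\|v_{k+1}\|\le b\|v_k\|$.

There is consequently an $n$, the same for all initial pairs and factors under consideration, with $x_n\in[-\mathbf e,\mathbf e]$ and $\|v_n\|\le\epsilon_0/2$. Choose $\theta$ by (P2) with $\epsilon=\epsilon_0/2$. Then Lemma 3.3 applies to the run of $T$ from time $n$ on. □

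We can now determine the inertial bound of a typical operator. Part (i) below combines the Lyapunov argument of [7, 8] with generic contractivity in the spirit of [13]. Parts (ii) and (iii) are the new assertions.

**Theorem 3.1.** *There is a $\sigma$-porous set $\mathscr P\subset\mathscr N$ such that every $T\notin\mathscr P$ with a fixed point, and hence a typical $T$, has a unique fixed point $z$ and satisfies the following for all $\alpha\in(0,1)$.*

(i) *If $(t_k)$ is non-decreasing and $t_k\le t^*(\alpha)$, then the run from every $x_0$ converges strongly to $z$.*

(ii) *If $t^*(\alpha)<\liminf t_k\le\limsup t_k<1$, then every neighbourhood of $z$ contains a non-empty open set of starting points from which the run stalls.*

(iii) *If $\alpha>1/2$ and $t^*(\alpha)<a\le b<1$, then there are positive radii $r_j\to0$ such that a run stalls whenever, for some $j$ and $n$,*

$$r_j\le\max\{\|x_n-z\|,\|x_{n-1}-z\|\}\le jr_j\qquad\text{and}\qquad t_k\in[a,b]\ \text{ for all }k\ge n .$$

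*Proof.* The operator $S_\theta$ depends continuously on $(\alpha,\theta)$ in each of the ranges $\alpha\le1/2$ and $\alpha>1/2$. These operators and the zero operator thus form a separable family. Let $\mathscr P$ be given by Lemma 3.2, and let $T\notin\mathscr P$ have a fixed point.

A $(0,1,1/8)$-copy at $(p,\delta)$ yields a fixed point $z$ with $\|z-p\|\le\delta/8$. If $\|y'-z\|=\delta/2$, then $\|Ty'-z\|\le\delta/4$. Taking $y'$ on the segment $[z,y]$, we obtain

$$\|Ty-z\|\le\|y-z\|-\delta/4\qquad\text{whenever }\|y-z\|\ge\delta/2. \tag{3.3}$$

Since $\delta$ can be arbitrarily small, the fixed point is unique.

(i) Put $h_k=\|x_k-z\|^2$ and $g_k=\|y_k-z\|^2-\|Ty_k-z\|^2\ge0$. Expanding (1.1) gives

$$h_{k+1}=(1+t_k)h_k-t_kh_{k-1}+t_k(1+t_k)\|v_k\|^2-\nu\|v_{k+1}-t_kv_k\|^2-\alpha g_k .$$

From $\|v_{k+1}\|\le t^*\|v_k\|+\|v_{k+1}-t_kv_k\|$ and convexity of the square,

$$\|v_{k+1}-t_kv_k\|^2\ge(1-t^*)\big(\|v_{k+1}\|^2-t^*\|v_k\|^2\big).$$

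Set $\varphi_k=h_k-t_kh_{k-1}+\nu(1-t^*)\|v_k\|^2$. Using $t^*(1+t^*)=\nu(1-t^*)^2$ and $t_{k+1}\ge t_k$, we get $\varphi_{k+1}\le\varphi_k-\alpha g_k$.

In particular $h_k\le t^*h_{k-1}+\varphi_0$. So $(h_k)$ is bounded, $(\varphi_k)$ is bounded below, and $g_k\to0$. By (3.3), $y_k\to z$, and hence $x_k\to z$.

(ii) Choose $[a,b]\subset(t^*,1)$ and $k_0$ with $t_k\in[a,b]$ for $k\ge k_0$. Choose $\theta\le\theta_0$ by (P2) with $M=4$, $n=k_0$, and $\epsilon=\epsilon_0/2$. Take an $(S_\theta,4,\theta^3)$-copy at $(p,\delta)$.

Runs of $S_0$ from points of $B$ are constant. So, if $\|x_0-p\|<\delta\epsilon_0/2$, the rescaled run of $T$ stays within $\epsilon_0$ of $0$ up to time $k_0$. It then stalls by Lemma 3.3. Finally, $\|z-p\|\le2\delta$ by (P1), and $\delta$ can be arbitrarily small.

(iii) Apply Lemma 3.4 with $2j$ in place of $j$, and take a corresponding copy at $(p,\delta)$ with $\delta<1/j$. Put $r_j=(\Lambda+2)\delta$. Since $\|z-p\|\le2\delta$, the hypothesis places $\delta^{-1}\max\{\|x_n-p\|,\|x_{n-1}-p\|\}$ in $[\Lambda,2j\Lambda]$. □

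Theorem 3.1 does not decide the fate of a prescribed starting point, whose run might jump over all the shells in (iii). The next theorem does, and it also allows the factors to depend on the iterates.

**Theorem 3.2.** *Assume that $\alpha>1/2$ or $\dim\mathscr H=\infty$, and let $t^*(\alpha)<a\le b<1$. Let $t_k=\tau_k(x_0,\dots,x_k)$, where the functions $\tau_k:\mathscr H^{k+1}\to[0,1]$ are continuous and take values in $[a,b]$ for all $k\ge k_0$. Then, for every non-empty convex set $X\subset\mathscr H$, the set*

$$\mathscr C:=\{(T,x_0)\in\mathscr N\times X:\ \|x_k-Tx_k\|\to0\}$$

*is nowhere dense in $\mathscr N\times X$.*

*Proof.* Each $x_k$ and $y_k$ depends continuously on $(T,x_0)$. Let $O$ and $U$ be open balls of $\mathscr N$ and $X$. We must find a non-empty open subset of $O\times U$ missing $\mathscr C$.

**Case 1: $\alpha>1/2$.** Fix $\bar x\in U$. Let $\mathscr O_n$ be the open set of operators whose run from $\bar x$ has $Ty_k\ne y_k$ for $0\le k\le n$, and let $\mathscr O_{-1}=\mathscr N$.

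These sets are dense, by induction. Suppose that a strict contraction $T\in\mathscr O_{n-1}$ has $Ty_n=y_n$. Then $y_n\notin\{y_0,\dots,y_{n-1}\}$. For small $\gamma>0$, adding $\gamma(\gamma-\|\cdot-y_n\|)_+\mathbf e$ to $T$ leaves $y_0,\dots,y_n$ unchanged and gives an element of $\mathscr O_n$.

By Baire's theorem, some $T_0\in O$ has a fixed point $z$ and lies in every $\mathscr O_n$. Its run from $\bar x$ satisfies

$$(x_k,x_{k-1})\ne(z,z)\qquad\text{for all }k\ge0. \tag{3.4}$$

Take $\Lambda$ and $\theta$ from Lemma 3.4 with $j=3$, and put $M=9\Lambda+1$. Let $T_\delta$ and $p_\delta$ be given by Lemma 3.1 for $S=S_\theta$. Choose $\delta_0$ so that $T_\delta\in O$ for $0<\delta\le\delta_0$. Define

$$\Gamma:=\{(\delta,T,x_0)\in(0,\delta_0]\times O\times U:\ T\text{ has an }(S_\theta,M,\theta^3)\text{-copy at }(p_\delta,\delta)\}.$$

For each $\delta$, the slice of $\Gamma$ is open and convex and contains $(T_\delta,\bar x)$. Hence $\Gamma$ is path-connected. The functions

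$$N_k:=\delta^{-1}\max\{\|x_k-p_\delta\|,\|x_{k-1}-p_\delta\|\}$$

are continuous on $\Gamma$. By (3.4), each of them tends to infinity along the curve $(\delta,T_\delta,\bar x)$ as $\delta\downarrow0$. Connectedness leaves two possibilities.

The first is that $N_k=2\Lambda$ at some point of $\Gamma$, for some $k\ge k_0$. Then $\Lambda<N_k<3\Lambda$ on a non-empty open subset of the corresponding slice. All those runs stall by Lemma 3.4.

The second is that $N_k>2\Lambda$ throughout $\Gamma$, for every $k\ge k_0$. Then (P1) shows that every run in the slice $\delta=\delta_0$ has $\|x_k-Tx_k\|\ge\delta_0/2$ infinitely often. Either way we have the required open set.

**Case 2: $\dim\mathscr H=\infty$.** Lemma 2.1, with $K=\{0\}$ and $\alpha$ in place of $\beta$, gives a constant $C_0$ with the following property. If $t_k\le b$, the two initial terms have norm at most $3$, and $\|\xi_k\|\le2$, then all extrapolated points have norm at most $C_0$. Put $M=4(C_0+4)$.

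Take a strict contraction $T_0\in O$ with fixed point $z$. Choose $\delta$ so that $O$ contains the ball of radius $10M\delta$ about $T_0$, and apply Lemma 3.1 with $S=0$. The operators within $\delta$ of $T_\delta$ that have a $(0,M,1)$-copy at $(z,\delta)$ form a non-empty open set $O'\subset O$.

If $O'\times U$ misses $\mathscr C$, we are done. Otherwise take $(T,\bar x)\in\mathscr C\cap(O'\times U)$, and describe all points in the coordinates $(x-z)/\delta$. Then $\|Ty\|<1$ on $MB$, and $\|Ty\|\le\|y\|-M+1$ outside. Since the residuals vanish, $\|x_n\|,\|x_{n-1}\|<2$ for some $n\ge k_0$.

Choose the plane $\mathbb C$ orthogonal to $\bar x,Ty_0,\dots,Ty_{n-1}$. Then $x_0,\dots,x_n$ and $y_0,\dots,y_{n-1}$ lie in $\mathbb C^\perp$. Let $S_0$ and $Q_\theta$ now denote the model maps of the plane itself. The operator

$$G(y):=\big(S_0w(y),\ P_{\mathbb C^\perp}TP_{\mathbb C^\perp}y\big)$$

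is non-expansive and agrees with $T$ at $y_0,\dots,y_{n-1}$. For $\|y\|\ge M$ and $\|y'\|\le M/4$,

$$\|Ty-Gy'\|\le(\|y\|-M+1)+(M/4+1)\le\|y-y'\| .$$

By (F4), some $T_1\in\mathscr N$ equals $G$ on $\frac M4B\cup\{y_0,\dots,y_{n-1}\}$ and equals $T$ on $\{\|y\|\ge M\}$. It differs from $T$ by at most $2M$ in the present coordinates, so $T_1\in O$. Its run from $\bar x$ agrees with that of $T$ up to $x_n$.

Put $T_2y:=(Q_\theta w(T_1y),u(T_1y))$, and note that $T_2\to T_1$ as $\theta\downarrow0$. For small $\theta\le\theta_0$, there is thus a neighbourhood of $(T_2,\bar x)$ in $O\times U$ on which the operator is within $\theta^3$ of $T_2$ on $MB$ and

$$|w(x_n)|,\ |w(x_{n-1})|<\epsilon_0,\qquad \|u(x_n)\|,\ \|u(x_{n-1})\|<3 .$$

Consider a run in this neighbourhood from time $n$ on. As long as $\|y_k\|\le M/4$, its planar component satisfies the hypothesis of Lemma 3.3(b), and $\|u(x_{k+1})-(1-\alpha)u(y_k)\|\le2$. By induction, $\|y_k\|\le1.1+C_0\le M/4$ for all $k\ge n$, and the planar components remain in $Z$. Lemma 3.3(a) gives $\|x_k-Tx_k\|\ge\theta/200$ for all $k\ge n$, where $T$ is the operator of that run. □

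**Corollary 3.1.** *Assume that $\alpha>1/2$ or $\dim\mathscr H=\infty$, and fix $x_0\in\mathscr H$.*

(a) *Let $(t_k)$ be a given non-decreasing sequence with limit $t<1$. The set of operators whose run from $x_0$ converges strongly is residual if $t\le t^*(\alpha)$, and nowhere dense if $t>t^*(\alpha)$. In the latter case, if $\mathscr H$ is separable, then for a typical operator the starting points with vanishing residuals form a nowhere dense set.*

(b) *Fix continuous functions $\tau_k$ with values in $[0,b]$, where $b<1$. For a typical operator, the residuals of the run from $x_0$ can vanish only if $\liminf t_k\le t^*(\alpha)$.*

*Proof.* The first assertion of (a) follows from Theorem 3.1(i) and from Theorem 3.2 with $X=\{x_0\}$, because a strong limit of a run is a fixed point. For the second, take $X=\mathscr H$. By the Kuratowski-Ulam theorem [19, Chapter 15], if $X$ is separable, a nowhere dense subset of $\mathscr N\times X$ has nowhere dense sections for a typical $T$.

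For (b), we may assume $b>t^*$. Fix $k_0$ and a rational $a\in(t^*,b]$. A run with $t_k\ge a$ for all $k\ge k_0$ is also a run for the rule that uses $\max\{a,\tau_k\}$ from time $k_0$ on. By Theorem 3.2, the operators for which such a run has vanishing residuals form a nowhere dense set. Take the union over $k_0$ and $a$. □

**Remark 3.1.** The rule (1.2) is continuous. If its factors satisfy $\liminf t_k>0$, then $v_k\to0$ and the residuals vanish. Hence, under the assumptions of Corollary 3.1, whichever control factor $c$ is fixed, a typical operator forces $\liminf t_k\le t^*(\alpha)$. For $\alpha=0.9$ this bound is about $0.0856$.

**Remark 3.2.** Theorem 3.1(ii) needs $\dim\mathscr H\ge2$. On the real line with $\alpha\le1/2$, the map $(1-\alpha)I+\alpha T$ is a unit gradient step for a convex function with $1$-Lipschitz gradient. If $T$ has a fixed point and $\sup t_k<1$, the descent inequality gives $\sum\|v_k\|^2<\infty$, and the run converges by [4].

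## 4. CONCLUSIONS

In dimension at least two, the bound $t^*(\alpha)$ is exact for a typical non-expansive operator, among non-decreasing factors with limit below $1$. This contrasts with the restriction $\alpha<1$, which a typical operator does not need. When $\alpha>1/2$, which includes the range recommended in [8], or when the dimension is infinite, crossing the bound changes strong convergence from a given point from a residual property to a nowhere dense one.

We do not know whether Theorem 3.2 holds for $\alpha\le1/2$ in finite dimension. Our results concern the whole space $\mathscr N$, and they do not exclude larger factors for structured classes such as gradient operators.

## APPENDIX

This appendix proves Lemma 3.3.

*Proof of (a).* Let $x\in Z$, $w=w(x)$, $s=s(x)$, and

$$\Delta:=w(S_\theta x-x)=e^{i\theta}(sw-w^*)-(w-w^*).$$

Then

$$|\Delta|\ge0.1\,|e^{i\theta}-1|-(1-s)|w|\qquad\text{and}\qquad|\Delta|\ge|w-w^*|-|sw-w^*| .$$

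If $s<1$, then $\|x\|>1$, so $|w|\ge0.97$. Also $s\ge0.8$ by (3.2). Hence

$$|w-w^*|^2-|sw-w^*|^2\ge(1-s)|w|\big((1+s)|w|-1\big)\ge0.7(1-s)|w| .$$

Since $|w-w^*|+|sw-w^*|\le3.2$, we get $5|\Delta|\ge(1-s)|w|$. This also holds when $s=1$. Therefore $6|\Delta|\ge0.1\,|e^{i\theta}-1|\ge0.09\,\theta$. □

*Proof of (b).* A finite sequence can be continued by exact steps, so assume that it is infinite. Constants in $O(\cdot)$ depend only on $\alpha,a,b$, and $\epsilon_0,\theta_0$ are taken small in terms of these. Write $w_k=w(x_k)$, $u_k=u(x_k)$, and $r_k=|w_k-w^*|$.

**Step 1: the motion is slow.** While $\|y_k\|\le4$, we have $x_{k+1}=(1-\beta)y_k+\beta P_By_k+O(\theta)$. Lemma 2.1 and induction give

$$\operatorname{dist}(x_k,B)+\|v_k\|=O(q^k\epsilon_0+\theta)\qquad\text{for all }k\ge0. \tag{A.1}$$

In particular, $\|x_k\|,\|y_k\|\le1.1$ and $\|v_k\|\le0.01$. It therefore suffices to prove

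$$\|u_k\|\le0.1\qquad\text{and}\qquad r_k\ge0.2 . \tag{A.2}$$

Put $J=\lceil\theta^{-1/2}\rceil$, so that $q^J,b^J\le\theta^3$. By (A.1), $\|x_k-x_0\|=O(\epsilon_0+\sqrt\theta)$ for $k\le3J$. Points of $[-\mathbf e,\mathbf e]$ have $u=0$ and $|w-w^*|\ge1/2$, so (A.2) holds for these $k$.

Now assume (A.2) for some $k\ge3J$. For $k-2J\le j\le k$, (A.1) gives

$$y_j=x_k+O(\sqrt\theta),\qquad \operatorname{dist}(y_j,B)=O(\theta). \tag{A.3}$$

Apply the recursion $v_{j+1}=t_jv_j+\alpha(S_\theta y_j-y_j)+O(\theta^3)$ for $J$ consecutive indices. For $k-J\le l\le k+1$, this yields

$$v_l=\alpha\sum_{j=l-J}^{l-1}\pi_{j,l}\,(S_\theta y_j-y_j)+O(\theta^3),\qquad \pi_{j,l}:=t_{j+1}\cdots t_{l-1}. \tag{A.4}$$

The last weight is $1$, and the sum of the weights lies between $(1-a^J)/(1-a)$ and $1/(1-b)$.

**Step 2: the transverse component stays small.** For the indices in (A.3), we have $u(S_\theta y_j-y_j)=-\mu_ju(y_j)$, where $\mu_j=1-(1-\theta)s(y_j)$. By (3.2) and (A.3), $\theta\le\mu_j=O(\theta)$. Thus (A.4) with $l=k+1$ gives

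$$u_{k+1}=(1-\mu)u_k+O(\theta^{3/2}),\qquad\alpha\theta\le\mu=O(\theta).$$

Hence $\|u_{k+1}\|\le0.1$.

**Step 3: the planar component is repelled from $w^*$.** If $r_k\ge0.3$, then $r_{k+1}\ge0.2$. So let $0.2\le r_k<0.3$. Then $\|x_k\|\le0.9$, and the points $y_j$ in (A.3) lie in $B$, where $S_\theta=Q_\theta$. Consequently

$$w(S_\theta y_j-y_j)=(e^{i\theta}-1)(w_k-w^*)+O(\theta^{3/2}),$$

and (A.4) gives

$$|w_l-w_{l-1}|\ge\frac{\alpha\theta r_k}{1-a}-O(\theta^{3/2}),\qquad k-J\le l\le k .$$

For the same $l$,

$$r_{l+1}^2=\big(1-\alpha(1-\alpha)|e^{i\theta}-1|^2\big)\,|w(y_l)-w^*|^2+O(\theta^3),$$

$$|w(y_l)-w^*|^2=(1+t_l)r_l^2-t_lr_{l-1}^2+t_l(1+t_l)|w_l-w_{l-1}|^2 .$$

Combining these relations with (A.3), we obtain

$$r_{l+1}^2-r_l^2\ge t_l(r_l^2-r_{l-1}^2)+\gamma\theta^2r_k^2-O(\theta^{5/2}),\qquad \gamma:=\alpha^2\Big(\frac{a(1+a)}{(1-a)^2}-\nu\Big).$$

The assumption $a>t^*(\alpha)$ says exactly that $\gamma>0$. For small $\theta$, the last two terms add up to at least $\gamma\theta^2/50$. Iterating from $l=k-J$ to $l=k$ gives

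$$r_{k+1}^2-r_k^2\ge\gamma\theta^2/50-O(b^J)>0 .$$

Thus (A.2) holds for $k+1$, and the induction is complete. □
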